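# Hypergraph s-t Cuts with Two Special Nodes per Hyperedge

Claude

*Autonomous unpublished manuscript*

## Summary

A common way to find a minimum s-t cut in a hypergraph is to replace each hyperedge by a small directed graph, or *gadget*, that reproduces its splitting penalties. Veldt, Benson, and Kleinberg proved that when penalties depend only on the number of nodes on each side, a gadget exists exactly when the penalties are submodular. However, many hyperedges contain nodes with roles of their own.

We extend the characterization to hyperedges of any size $k$ in which two special nodes may affect the penalty arbitrarily and the other nodes are interchangeable. A gadget exists if and only if the penalties are submodular and satisfy $O(k^2)$ further explicit linear inequalities. For $k\ge14$, we also determine exactly which permutation symmetries of a hyperedge make submodularity sufficient by itself. As an application, every symmetric submodular splitting function with $q$ types of interchangeable nodes is within a factor $3q-2$ of one that has a gadget.

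## Introduction

Lawler [10] reduced the all-or-nothing hypergraph s-t cut problem to a directed graph cut problem. Veldt, Benson, and Kleinberg [12, 13] asked which other splitting functions allow such a reduction. They showed that a cardinality-based function does so if and only if it is submodular. Related gadgets had appeared in computer vision [9]. Later work found sparser approximate gadgets [2] and settled the complexity of the non-submodular case [1], in both cases for cardinality-based functions.

Cardinality-based penalties treat all members of a hyperedge alike. They cannot single out the driver of a circuit net, the sender and main recipient of an email, or the first and last authors of a paper. Once identities matter, submodularity is no longer enough. Živný, Cohen, and Jeavons [14] characterized the representable functions of four variables and found submodular functions that are not representable.

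Here we give a complete characterization for hyperedges of every size with up to two special nodes. It contains the cardinality-based theorem as a special case, and the gadgets have the same asymptotic size. We then show that, for large hyperedges, the simpler criterion "reducible if and only if submodular" extends to one special node and to no weaker permutation symmetry.

Some of the closest earlier work is in information theory.

- Chen and Yeung [4] determined the node partitions for which all partition-invariant polymatroids are almost entropic. Our corollary for *one* special node can also be deduced from their description of extreme rays, and we do not count it as a main contribution.
- Li, Liu, and Chen [11] studied the same entropy question for permutation groups of degrees six and seven.
- The extra inequalities in our characterization are instances of linear rank inequalities of Dougherty, Freiling, and Zeger [7, Theorem 7], which generalize Ingleton's inequality. Our main contribution is to prove that, with two special nodes, these inequalities and submodularity are *sufficient* for a gadget to exist.

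## Splitting Functions with Special Nodes

Let $e$ be a hyperedge with $k$ nodes. A *splitting function* is a map $\mathbf w:2^e\to\mathbb R_{\ge0}$ with $\mathbf w(\emptyset)=\mathbf w(e)=0$. It is *symmetric* if $\mathbf w(A)=\mathbf w(e\setminus A)$ for all $A$. We assume symmetry only where stated.

A *gadget* for $\mathbf w$ is a directed graph on $e\cup U$, with nonnegative arc weights, such that
$$\mathbf w(A)=\min_{T\subseteq U}\mathbf{cut}(A\cup T)\qquad\text{for all }A\subseteq e.$$
Here $\mathbf{cut}(S)$ is the weight of the arcs leaving $S$. Following [13], $\mathbf w$ is *graph reducible* if it has a gadget. If every hyperedge has a gadget, their union turns the hypergraph s-t cut problem into a graph s-t cut problem.

We say that $\mathbf w$ has *special nodes* $a,b$ if $\mathbf w(A)$ depends only on $B=A\cap\{a,b\}$ and $i=|A\setminus B|$. One special node is defined in the same way. Put $p=k-2\ge1$, and write $\mathbf w(A)=f_B(i)$. The function is then a table of four sequences $f_\emptyset,f_a,f_b,f_{ab}$ on $\{0,\dots,p\}$. Write $\Delta f(j)=f(j+1)-f(j)$, and define
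$$I=f_a+f_b-f_\emptyset-f_{ab},\qquad c=f_\emptyset+I,\qquad d=f_{ab}+I.$$
By the usual two-element test, $\mathbf w$ is submodular if and only if
$$\text{each }\Delta f_B\text{ is nonincreasing},\qquad \Delta f_\emptyset\ge\Delta f_a,\Delta f_b\ge\Delta f_{ab},\qquad I\ge0. \tag{1}$$

## Graph Reductions and Their Limits

Submodularity says that $c$ lies above $f_\emptyset$ and that $d$ lies above $f_{ab}$. A gadget exists precisely when, in addition, this remains true as each segment of $c$ is extended to the right and each segment of $d$ is extended to the left.

**Theorem 1.** *A splitting function with two special nodes is graph reducible if and only if it is submodular and*
$$f_\emptyset(m)\le c(j)+(m-j)\,\Delta c(j)\qquad(0\le j<m\le p), \tag{2}$$
$$f_{ab}(l)\le d(j)-(j-l)\,\Delta d(j)\qquad(0\le l\le j<p). \tag{3}$$
*In that case it has a gadget with $O(k)$ auxiliary nodes and $O(k^2)$ arcs. For rational penalties, this gadget can be computed from the table in polynomial time.*

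Condition (3) is condition (2) for the *mirror* function $A\mapsto\mathbf w(e\setminus A)$. For symmetric functions the two conditions therefore coincide.

**Corollary 1.** *A splitting function with at most one special node is graph reducible if and only if it is submodular.*

*Proof.* For $k=2$, two arcs suffice. For $k\ge3$, let $a$ be the special node, chosen arbitrarily if there is none, and let $b$ be any other node. Let $g_1(i)$ and $g_0(i)$ be the penalties for $i$ nodes of $e\setminus\{a\}$, with and without $a$. Then $f_\emptyset(i)=g_0(i)$ and $c(i)=g_0(i+1)-\Delta g_1(i)$.

Suppose $\mathbf w$ is submodular. Then $g_0,g_1$ are concave, so $\Delta c(j)\ge\Delta g_0(j+1)$. Since $c\ge f_\emptyset$, the right side of (2) equals
$$c(j+1)+(m-j-1)\Delta c(j)\ \ge\ g_0(j+1)+(m-j-1)\Delta g_0(j+1)\ \ge\ g_0(m).$$
The same argument for the mirror function gives (3). Now apply Theorem 1. ∎

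With two special nodes, the extra conditions matter. For $p\ge3$, consider the symmetric function
$$f_\emptyset(i)=f_{ab}(p-i)=\min\{i,p-1\},\qquad f_a=f_b=\gamma,$$
which charges a flat penalty $\gamma$ for separating $a$ from $b$. It is submodular exactly when $\gamma\ge p/2$. Here $c(i)=2\gamma-p+\max\{i,1\}$, so it is graph reducible exactly when $\gamma\ge p-1$. For $\gamma=p-3/2$, inequality (2) fails only when $m-j\ge p-1$. Thus the theorem needs inequalities of unbounded length.

Our second result identifies all symmetry assumptions on a large hyperedge under which submodularity suffices.

**Theorem 2.** *Let $\Gamma$ be a group of permutations of a hyperedge with $k\ge14$ nodes. Every $\Gamma$-invariant symmetric submodular splitting function is graph reducible if and only if $\Gamma$ contains all even permutations of some set of $k-1$ nodes.*

We do not claim that 14 is optimal. The next two sections prove Theorem 1, and the section after them proves Theorem 2.

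## Inequalities Satisfied by Every Gadget

Directed cut functions are submodular, and minimizing over auxiliary nodes preserves submodularity. For the remaining conditions, we verify the inequality of [7] directly for cuts, using the multimorphism method of [14].

**Lemma 1.** *Let $\mathbf w$ be graph reducible, let $Z\subseteq e$, and let $a,b,x_1,\dots,x_n$ be distinct nodes of $e\setminus Z$, where $n\ge1$. Write $[X]=\mathbf w(Z\cup X)$. Then*
$$[x_1\cdots x_n]+\sum_i[abx_i]+(n-1)\big([a]+[b]\big)\le\sum_i\big([ax_i]+[bx_i]\big)+(n-1)[ab]. \tag{4}$$

*Proof.* In a gadget, choose node sets $P_i,Q_i,R$ whose cuts attain $[ax_i],[bx_i],[ab]$. Call these the old sets, counting $R$ with multiplicity $n-1$. The *pattern* of a node $v$ consists of $P=\{i:v\in P_i\}$, $Q=\{i:v\in Q_i\}$, and whether $v\in R$. Define new sets by the following membership rules, where $1\le j<n$.

| New set | Rule if $v\notin R$ | Rule if $v\in R$ |
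|---|---|---|
| $T_j$ | $j\in P\cup Q$ | always |
| $T_n$ | $n\in P\cup Q$ | $P\cup Q\ne\emptyset$ |
| $M$ | $P\cap Q\neq\emptyset$ | $P\ne\emptyset$ and $Q\ne\emptyset$ |
| $C_j$ | $\lvert P\cap Q\rvert>j$ | $\lvert P\rvert>j$ |
| $D_j$ | never | $\lvert Q\rvert>j$ |

The sets $M,T_i,C_j,D_j$ meet $e$ in $Z$ together with $\{x_1,\dots,x_n\}$, $\{a,b,x_i\}$, $\{a\}$, and $\{b\}$, respectively. Their total cut weight is therefore at least the left side of (4).

Every rule is monotone in the pattern. Moreover, a pattern belongs to $|P|+|Q|$ new sets if $v\notin R$, and to $|P|+|Q|+n-1$ if $v\in R$. In both cases this equals its number of old sets.

For an arc $(u,v)$, apply the rules to the intersection of the patterns of $u$ and $v$. By monotonicity, the resulting new sets contain both nodes. So at least as many new sets as old sets contain both $u$ and $v$, while equally many contain $u$. The arc is therefore cut by no more new sets than old sets. Summing over arcs proves (4). ∎

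Taking $a,b$ to be the special nodes, $|Z|=j$, and $n=m-j$ gives (2). Reversing all arcs gives a gadget for the mirror function, and hence (3). This proves necessity in Theorem 1.

## Constructing the Gadget

Assume (1), (2), and (3). We write all four sequences as sums of threshold functions with shared weights. This gives a Boolean polynomial for $\mathbf w$ whose only obstacle is a collection of cubic terms. We then match these terms in pairs and complete each pair to a directed hyperedge.

The following form of the classical correspondence between quadratic polynomials and cuts lets us work with polynomials throughout.

**Lemma 2.** *Suppose a splitting function satisfies $\mathbf w(A)=\min_y Q(\mathbf 1_A,y)$, where $Q$ is a quadratic polynomial in Boolean variables and every product of two distinct variables has a nonpositive coefficient. Then $\mathbf w$ has a gadget with at most one auxiliary node per $y$-variable and two arcs per product.*

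*Proof.* View $Q$ as a submodular set function on $e\cup U$. Let $T_0,T_1\subseteq U$ be optimal for $\emptyset$ and $e$. If $T$ is optimal for $A$, submodularity shows that $T\cup T_0$ and $T\cap T_1$ are too. We may thus assume $T_0\subseteq T_1$, fix the variables in $T_0$ to 1, and fix those in $U\setminus T_1$ to 0. Now $Q\ge0$, and $Q$ vanishes on both the empty set and the full set.

Using $-2xy=|x-y|-x-y$, write $Q(S)=\mathbf{cut}_G(S)+\mu(S)$. Here $G$ is undirected with capacities $\kappa_{uv}\ge0$, and $\mu$ is additive with total zero. Nonnegativity on the complement of $S$ gives $\mu(S)\le\mathbf{cut}_G(S)$.

By the max-flow min-cut theorem, there is a flow $\varphi_{uv}=-\varphi_{vu}$ with $|\varphi_{uv}|\le\kappa_{uv}$ and net outflow $\mu(v)$ at each node $v$. The arc weights $\kappa_{uv}+\varphi_{uv}$ are nonnegative, and their directed cut function is $Q$. ∎

### Choosing thresholds

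A *hub* is a quadruple $h=(h_\emptyset,h_a,h_b,h_{ab})\in\{0,\dots,p\}^4$ satisfying
$$h_{ab}\le h^-\le h^+\le h_\emptyset,\qquad\text{where } h^-=\min\{h_a,h_b\},\quad h^+=\max\{h_a,h_b\}.$$
Put $\sigma=\Delta f_{ab}(p-1)$ and $W=\Delta f_\emptyset(0)-\sigma$. A *hub system* assigns weights $\omega_h\ge0$ of total $W$ so that
$$\Delta f_B(j)=\sigma+\sum_{h:\,h_B>j}\omega_h\qquad\text{for all $B$ and }0\le j<p. \tag{5}$$
Summing over $j$ gives
$$f_B(i)=f_B(0)+\sigma i+\sum_h\omega_h\min\{i,h_B\}. \tag{6}$$

A hub system exists. For $\lambda\in[0,W)$, let $h_B(\lambda)$ count the indices $j$ with $\Delta f_B(j)-\sigma>\lambda$. By (1), $h(\lambda)$ is a hub. Weighting each hub by the measure of the set of $\lambda$ producing it gives (5).

Among all hub systems, maximize $\Phi$ and, subject to that, maximize $\Psi$, where
$$\Phi=\sum_h\omega_h(h_a-h_b)^2,\qquad \Psi=\sum_h\omega_h\,(h_\emptyset h^++h_{ab}h^-).$$
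The optimal systems form a face of a polytope defined by nonnegativity and $4p+1$ equations. Choose a vertex of this face. It has at most $4p+1$ hubs of positive weight, and from now on we consider only those hubs.

**Lemma 3.** *Any two hubs $g,h$ in this system satisfy the following.*

*(i) If $g^+<h^+$, then $g_\emptyset\le h_\emptyset$. If $g^-<h^-$, then $g_{ab}\le h_{ab}$.*

*(ii) If $g_a<h_a$ and $g_b<h_b$, then $g_\emptyset<h^-$ or $g^+<h_{ab}$.*

*Proof.* Exchanging corresponding coordinates between equal small amounts of $g$ and $h$ preserves (5). If either part of (i) fails, exchange the $\emptyset$-coordinates or the $ab$-coordinates, respectively. The results are hubs, $\Phi$ is unchanged, and $\Psi$ increases, a contradiction.

If (ii) fails, then $h^-\le g_\emptyset$ and $h_{ab}\le g^+$. Form the new middle pairs $(g_a,h_b)$ and $(h_a,g_b)$. All four entries lie between $g_{ab}$ and $h_\emptyset$.

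The pair that receives $h^-$ has both entries at most $g_\emptyset$. Give it first coordinate $g_\emptyset$, and give the other pair $h_\emptyset$. The pair that receives $g^+$ has both entries at least $h_{ab}$. Give it last coordinate $h_{ab}$, and give the other pair $g_{ab}$.

Both results are hubs. Per unit exchanged, $\Phi$ increases by $2(h_a-g_a)(h_b-g_b)>0$, a contradiction. ∎

### Matching supplies to demands

Associate with each hub the integer intervals $J_h=[h_{ab},h^-)$ and $L_h=[h^+,h_\emptyset)$. Call $\omega_h|J_h|$ its *supply* and $\omega_h|L_h|$ its *demand*. These will be the coefficients of its cubic terms. By (6),
$$I(i)=I(0)+\sum_h\omega_h\big(|J_h\cap[0,i)|-|L_h\cap[0,i)|\big). \tag{7}$$
Think of the supply as arriving at time $h^-$ and the demand as falling due at time $h^+$. With initial stock $I(0)$, the balance at time $i$ is
$$K(i)=I(0)+\sum_{h^-\le i}\omega_h|J_h|-\sum_{h^+\le i}\omega_h|L_h|.$$
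In particular, $K(p)=I(p)\ge0$. The next lemma is the only step that uses (2) and (3).

**Lemma 4.** *$K(i)\ge0$ for all $0\le i\le p$.*

*Proof.* **Step 1: if $j<p$ lies in no $J_h$, then $K(j)\ge0$.** Let $H=\{h:j\in L_h\}$. By (7) and (5),
$$K(j)=I(j)-\sum_{h\in H}\omega_h(h_\emptyset-j),\qquad \Delta c(j)=\sigma+\sum_{h^+>j}\omega_h.$$
If $H$ is empty, we are done. Otherwise let $m=\max_{h\in H}h_\emptyset>j$. By Lemma 3(i), every hub with $h^+>j$ has $h_\emptyset\ge m$. Hence (6) gives
$$f_\emptyset(m)-f_\emptyset(j)=(m-j)\Delta c(j)+\sum_{h\in H}\omega_h(h_\emptyset-j).$$
So $K(j)=c(j)+(m-j)\Delta c(j)-f_\emptyset(m)$, which is nonnegative by (2).

**Step 2: if $j<p$ lies in no $L_h$, then $K(j)\ge0$.** Now let $H=\{h:j\in J_h\}$. Then
$$K(j)=I(j)-\sum_{h\in H}\omega_h(j-h_{ab}),\qquad \Delta d(j)=\sigma+\sum_{h^->j}\omega_h.$$
Again assume $H$ is nonempty, and let $l=\min_{h\in H}h_{ab}\le j$. By Lemma 3(i), every hub with $h^-\le j$ has $h_{ab}\le l$. Hence
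$$f_{ab}(j)-f_{ab}(l)=(j-l)\Delta d(j)-\sum_{h\in H}\omega_h(j-h_{ab}).$$
So $K(j)=d(j)-(j-l)\Delta d(j)-f_{ab}(l)$, which is nonnegative by (3).

**Step 3: the general case.** Let $i$ minimize $K$, and suppose $K(i)<0$. Since $K(i)<I(0)$, a positive demand falls due at or before time $i$. Let $j$ be the latest such time. Since $K(i)<K(p)$, a positive supply arrives after time $i$. Let $j'$ be the earliest such time.

A positive supply arriving in $(j,i]$ would give $K(j)<K(i)$. A positive demand falling due in $(i,j')$ would give $K(j'-1)<K(i)$. Thus no positive supply or demand occurs strictly between $j$ and $j'$, and $K(j)=K(j'-1)<0$.

By Step 1, $j\in J_h$ for some $h$. This hub has positive supply, so $h^-\ge j'$ and $h_{ab}\le j$. If $h^->j'$, replace it by a hub with $h^-=j'$. That hub also has $h_{ab}\le j$, by Lemma 3(i).

By Step 2, $j'-1\in L_g$ for some $g$, so $g^+\le j$ and $g_\emptyset\ge j'$. Using Lemma 3(i) in the same way, we may take $g^+=j$. Now
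$$h_{ab}\le g^+<h^-\le g_\emptyset,$$
which contradicts Lemma 3(ii). ∎

Add a virtual supplier $\bot$, with supply $I(0)$ and all coordinates $0$. Add a virtual consumer $\top$, with demand $I(p)$ and all coordinates $p+1$. Total supply now equals total demand.

Serve the demands in time order, always using the earliest remaining supply. Let $\pi_{hg}$ be the amount that $h$ supplies to $g$. Each transfer exhausts a supply or a demand, so only $O(p)$ of these amounts are positive.

By Lemma 4, $\pi_{hg}>0$ implies $h^-\le g^+$. This rules out both conclusions of Lemma 3(ii). Therefore
$$\pi_{hg}>0\quad\Longrightarrow\quad h_a\le g_a\ \text{ or }\ h_b\le g_b. \tag{8}$$
For pairs involving $\bot$ or $\top$, (8) is immediate.

### Assembling the graph

Let $\alpha,\beta$ indicate whether $a,b\in A$, and regard $i$ as the sum of the other $p$ indicator variables. Introduce a Boolean variable $z_h$ for each hub, and fix $z_\bot=1$ and $z_\top=0$. Define
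$$E=f_B(0)+\sigma i+\sum_h\omega_h\big((1-z_h)\,i+z_hh_B\big),$$
where the sum omits $\bot$ and $\top$. By (6), $\min_zE=\mathbf w(A)$. The minimum is attained by the *threshold assignment*, in which $z_h=1$ exactly when $h_B\le i$. This rule also gives the fixed values of $z_\bot$ and $z_\top$.

Put $\ell_h=h^+-(h^+-h^-)\alpha$ if $h_a\le h_b$, and use $\beta$ in place of $\alpha$ otherwise. Checking the four values of $B$ gives
$$h_B=\ell_h+|L_h|(1-\alpha)(1-\beta)-|J_h|\alpha\beta.$$
Also, $f_B(0)$ is an affine function of $\alpha,\beta$ minus $I(0)\alpha\beta$. Thus, up to affine terms, $E$ equals
$$\sum_h\omega_h\big((1-z_h)\,i+z_h\ell_h\big)+\sum_{h,g}\pi_{hg}\big[z_g(1-\alpha)(1-\beta)-z_h\alpha\beta\big]. \tag{9}$$
The first sum already has the form required by Lemma 2.

Consider a bracket with $\pi_{hg}>0$. If $h_a\le g_a$, add the term
$$z_g(1-z_h)\,\alpha(1-\beta)$$
inside it. This term is nonnegative. It also vanishes at the threshold assignment, because when $B=\{a\}$, the inequality $g_a\le i$ implies $h_a\le i$. The bracket becomes
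$$\max\{\beta,z_g\}\,(1-\alpha z_h)-\beta.$$
The product here is the cut function of a directed hyperedge with tails $\beta,z_g$ and heads $\alpha,z_h$. As in Lawler's construction [10], it equals
$$\min_{u,v\in\{0,1\}}\Big((\beta+z_g)(1-u)+u(1-v)+v(2-\alpha-z_h)\Big),$$
and all quadratic coefficients in this expression are nonpositive. If instead $h_a>g_a$, then $h_b\le g_b$ by (8), and we proceed with $a$ and $b$ interchanged.

The added terms are all nonnegative and all vanish at the same minimizer, so the minimum is still $\mathbf w(A)$. The resulting polynomial satisfies the hypothesis of Lemma 2, with $O(p)$ auxiliary variables and $O(p^2)$ products. The construction uses linear programming in $O(p^4)$ variables, greedy matching, and flow computations, so it takes polynomial time on rational input. This completes the proof of Theorem 1. ∎

## Non-reducibility Under Other Symmetries

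We now prove Theorem 2. If $\Gamma$ contains all even permutations of $k-1$ nodes, then it is transitive on their subsets of each size while fixing the remaining node. Every invariant function then has at most one special node, and Corollary 1 applies.

For the converse, we use one fact from group theory.

> **Fact.** A permutation group of degree $n\ge12$ that is transitive on 6-element subsets contains the alternating group $A_n$.

Such a group is 6-transitive by the Livingstone–Wagner theorem. The conclusion then follows from the classification of multiply transitive groups, which relies on the classification of finite simple groups [6, Sections 7.3 and 9.4].

Write $Zxy$ for $Z\cup\{x,y\}$. An *obstruction* consists of a set $Z$ of size $r-2$, where $2\le r\le6$, and four further nodes $x,y,a,b$, such that the orbit of $Zxy$ contains none of
$$Zax,\quad Zay,\quad Zbx,\quad Zby,\quad Zab.$$
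The next construction is modeled on the Vámos matroid, which also underlies the counterexamples in [4].

**Lemma 5.** *If $k\ge14$ and $\Gamma$ has an obstruction, then some $\Gamma$-invariant symmetric submodular splitting function is not graph reducible.*

*Proof.* Start with $\min\{|A|,k-|A|,r\}$. Subtract $1/2$ on each $r$-set outside the orbit of $Zxy$, and on the complement of each such set. The result $\mathbf w$ is nonnegative, symmetric, and invariant.

In the submodularity test $\mathbf w(Su)+\mathbf w(Sv)\ge\mathbf w(S)+\mathbf w(Suv)$, the left side is lowered only when $|S|+1\in\{r,k-r\}$. There the original function has slack 1, and the left side drops by at most 1. So $\mathbf w$ is submodular.

Since $r+1<k-r$, inequality (4) with $n=2$ reads $5r-2\le5r-5/2$, which is false. ∎

It remains to show that a group with no obstruction contains all even permutations of some $k-1$ nodes. Assume that $\Gamma$ has no obstruction.

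**Intransitive groups.** An invariant set of size between $2$ and $k-2$ would give an obstruction with $Z=\emptyset$, by taking $x,y$ inside it and $a,b$ outside. So the smallest orbit is a single node $b$.

Suppose $\Gamma$ is not transitive on the 6-subsets of $e\setminus\{b\}$. Then two such subsets that differ by one exchange, say $Zuv$ and $Zuv'$, lie in different orbits. One of $Zuv,Zuv',Zvv'$ therefore lies in an orbit containing neither of the other two. Call it $Zxy$, and let $a$ be the remaining node of $\{u,v,v'\}$. No set containing $b$ lies in this orbit, so we have an obstruction. Hence $\Gamma$ is transitive on these subsets, and the Fact applies.

**Transitive groups.** By the Fact, it suffices to show that $\Gamma$ is transitive on 6-sets. Suppose not, and let $r\in\{2,\dots,6\}$ be the smallest size with more than one orbit.

For an $(r-2)$-set $Z$, color each pair $xy$ outside $Z$ by the orbit of $Zxy$. This colors the edges of a complete graph on $N=k-r+2\ge10$ nodes. Transitivity on $(r-1)$-sets makes every color a regular graph of positive degree. Since there is no obstruction,
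$$\text{no color appears exactly once among the six edges on any four nodes.} \tag{10}$$
The next three claims determine the structure of the coloring. Their two-color part is a special case of the structure of (diamond, co-diamond)-free graphs [3].

*There are exactly two colors.* Otherwise some color has degree $D\le(N-1)/3$. In that color, take any edge, and let $n_0$ be the number of common neighbors of its ends. The $N-2D+n_0$ other nodes adjacent to neither end form a clique, by (10). So $N-2D+n_0\le D+1$. This forces $N=3D+1$, and $n_0=0$ for every edge. But the clique then has $D+1\ge4$ nodes and contains a triangle, a contradiction.

*Some four nodes span a single color.* Any node has five incident edges of one color. If two edges of that color meet among their five other endpoints, we find four nodes spanning at least five edges of that color, hence six by (10). Otherwise that color forms a matching on the five endpoints. Four of them then span at most one such edge, hence none by (10).

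Call the color of this four-node clique blue, and call the other color red.

*The red graph is bipartite and has degree $D\ge N/2-1$.* Extend the blue clique to a maximal blue clique $S$. Each node outside $S$ has a red edge to $S$, so by (10) it has at most one blue edge to $S$. Any two nodes outside $S$ thus have two common red neighbors in $S$, and (10) forces the edge between them to be blue. The red graph is therefore bipartite, and it is connected. Regularity gives $|S|=N/2$, and so $D\ge N/2-1$.

If $r=2$, then $\Gamma$ preserves the unique bipartition of the red graph. Take three nodes $z,x,y$ on one side and $a,b$ on the other. This is an obstruction with $Z=\{z\}$, a contradiction.

If $r\ge3$, transitivity on $(r-2)$-sets makes the red graph bipartite for every $Z$. Fix an $r$-set $Y$ in the red orbit. For each $x\in Y$, exactly $D-1$ nodes $v\notin Y$ make $Y-x+v$ red. No $v$ works for two different nodes $x,y\in Y$, since $x,y,v$ would form a red triangle for $Z=Y\setminus\{x,y\}$. Consequently
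$$3(N/2-2)\le r(D-1)\le k-r=N-2.$$
This gives $N\le8$, a contradiction, and proves Theorem 2. ∎

## Applications to Hyperedges with Node Types

Suppose a hyperedge is partitioned into types $P_1,\dots,P_q$, and $\mathbf w(A)$ depends only on the counts $|A\cap P_j|$. For $k\ge14$, Theorem 2 shows that submodularity guarantees an exact gadget only when one type contains at least $k-1$ nodes. Nevertheless, gadgets with a special node give an approximation whose quality does not depend on $k$. We combine them with the Gomory–Hu tree approximation of Devanur et al. [5].

**Theorem 3.** *For every symmetric submodular splitting function $\mathbf w$ with $q$ node types, there is a graph reducible $\hat{\mathbf w}$ with $\mathbf w\le\hat{\mathbf w}\le(3q-2)\mathbf w$.*

*Proof.* Symmetry and submodularity give
$$\mathbf w(X)+\mathbf w(Y)\ge\mathbf w(X\setminus Y)+\mathbf w(Y\setminus X)\ge\mathbf w(X\triangle Y). \tag{11}$$
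Write $P_H=\bigcup_{j\in H}P_j$. The symmetric submodular function $H\mapsto\mathbf w(P_H)$ has a Gomory–Hu tree [8]. This is a tree on $\{1,\dots,q\}$ in which deleting any edge leaves a bipartition of minimum value among those separating its ends. The edge is weighted by that value.

Place this tree on auxiliary nodes $y_1,\dots,y_q$, with arcs in both directions. Let $g_j(n)$ be the largest penalty of a subset of $P_j$ with at most $n$ nodes. It is the running maximum of a concave sequence, so it is concave and nondecreasing.

Charge $g_j(n)$ when $n$ nodes of $P_j$ are separated from $y_j$. This is a submodular splitting function with one special node, so Corollary 1 gives it a gadget. Together with the tree, these gadgets model
$$\hat{\mathbf w}(A)=\min_H\Big(\mathbf{cut}_{\rm tree}(H)+\sum_jg_j\big(|(A\triangle P_H)\cap P_j|\big)\Big).$$

For the lower bound, choose one side of each tree edge cut by $H$. The symmetric difference of these sides is $H$ or its complement. So (11) gives $\mathbf w(P_H)\le\mathbf{cut}_{\rm tree}(H)$. Applying (11) once more for each type gives $\mathbf w\le\hat{\mathbf w}$.

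For the upper bound, let $H$ consist of the types of which $A$ contains more than half, and put $D=A\triangle P_H$. Take any $D'\subseteq D$. Within each type, exchange $|D'\cap P_j|$ nodes of $A$ for nodes outside $A$, obtaining a set $A'$. Then $\mathbf w(A')=\mathbf w(A)$, and both $A\setminus A'$ and $A'\setminus A$ have the type counts of $D'$. By (11), $\mathbf w(D')\le\mathbf w(A)$.

Each of the $q$ terms $g_j$ is therefore at most $\mathbf w(A)$. Each cut tree edge has weight at most $\mathbf w(P_H)\le\mathbf w(A)+\mathbf w(D)\le2\mathbf w(A)$. The total is at most $(q+2(q-1))\mathbf w(A)$. ∎

For $q=1$ the factor is 1, which recovers the exact cardinality-based reduction. We leave open the best factor for $q\ge2$, as well as an explicit characterization of graph reducibility with three special nodes.
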